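# A Factor-Two Threshold for Private Halfspace Learning in One Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a Gaussian halfspace with adversarial label noise can be learned from one round of differentially private measurements, such as a single noisy sum or a single message per user. For error $C\cdot\mathrm{OPT}+\alpha$, the sample complexity has a phase transition at $C=2$. It is $d^{\Theta(1/\alpha^2)}$ for every $C<2$, as for exact agnostic learning, and $d^{\Theta(\sqrt{\log(1/\alpha)})}$ for every $C>2$. Proper learners stay in the hard phase for every $C<1+2/\sqrt3$. The lower bounds are unconditional.

## 1 Introduction

Consider a distribution on $\mathbb R^d\times\{\pm1\}$ with marginal $\mathcal N(0,I_d)$ and arbitrary labels. Let $\mathrm{OPT}$ be the least error of a halfspace $\mathrm{sgn}(\langle w,x\rangle-t)$. A *$(C,\alpha)$-learner* returns, for every such distribution and with probability at least $3/4$, a classifier with error at most $C\cdot\mathrm{OPT}+\alpha$. The case $C=1$ is *agnostic* learning, and a constant $C>1$ gives *semi-agnostic* learning. The learner is *proper* if it always returns a halfspace.

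Agnostic learning is possible in time $d^{O(1/\alpha^2)}$ (Kalai et al., 2008; Diakonikolas et al., 2010), and statistical query (SQ) algorithms cannot do better (Diakonikolas et al., 2021b). A constant factor is achievable in time $\mathrm{poly}(d,1/\alpha)$ (Awasthi et al., 2017; Diakonikolas et al., 2018, 2022). Racca, Sanyal and Singhal (2026) obtained both guarantees under $(\varepsilon,\delta)$-differential privacy (DP). Their agnostic learners use $d^{O(1/\alpha^2)}/\varepsilon$ samples, and their semi-agnostic learner uses $\widetilde O(d/\alpha^2+d/(\varepsilon\alpha))$.

These algorithms access the data in different ways. The proper agnostic learner builds all its candidates from one noisy sum of Hermite features. The semi-agnostic learner, which solves the easier problem, takes up to $\Theta(\log^4(1/\alpha))$ noisy gradient steps, each depending on the last. A single release is preferable whenever the data holders are contacted only once. We therefore ask:

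> *How much of the saving from relaxing the error to $C\cdot\mathrm{OPT}+\alpha$ survives if the data are measured only once?*

We call a learner *one-round $(\varepsilon,\delta)$-private* if it sees its i.i.d. examples $(x_i,y_i)_{i\le n}$ only through one of the following releases.

- **Noisy sum.** It sees $\sum_i\phi_i(x_i,y_i)+N$. The maps $\phi_i$ into $\mathbb R^D$, the dimension $D$, and the independent noise $N$ are arbitrary, provided the release is $(\varepsilon,\delta)$-DP.
- **Local reports.** It sees $(Q_i(x_i,y_i))_{i\le n}$, where the $Q_i$ are independent $(\varepsilon,\delta)$-DP randomizers. This is non-interactive local DP.

The maps and randomizers are chosen in advance, possibly at random. Post-processing is unrestricted.

### Our Results

Fix $C$ and $\alpha$, take $\varepsilon=1$ and $\delta=0$, and let $n(d)$ be the optimal sample size. Table 1 gives the order of the exponent $\limsup_d \log n(d)/\log d$ as $\alpha\to0$. The entries hold for both kinds of release.

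| Learner | Factor | Exponent of $d$ |
|---|---|---|
| Improper | $1\le C<2$ | $\Theta(\alpha^{-2})$ |
| Improper | $C=2$ | $\Omega(\alpha^{-1/2})$ and $O(\alpha^{-28/15})$ |
| Improper | $C>2$ | $\Theta(\sqrt{\log(1/\alpha)})$ |
| Proper | $1\le C<1+2/\sqrt3$ | $\Theta(\alpha^{-2})$ |
| Proper | $C>3$ | $\Theta(\sqrt{\log(1/\alpha)})$ |

*Table 1: Consequences of Theorems 2.1 and 3.1. Constants may depend on $C$.*

**Below two, the relaxation saves nothing.** Section 2 shows that error $1.99\,\mathrm{OPT}+\alpha$ requires $d^{\Omega(1/\alpha^2)}/\varepsilon$ samples in one round, when $d\ge\alpha^{-5}$, $\varepsilon\le1$ and $\delta\ll1/n$. This matches the agnostic bounds of Racca et al. up to the constant in the exponent. At $\alpha=d^{-1/2}$ the lower bound is $2^{\Omega(d)}$.

**Above two, the exponent collapses.** Section 3 shows that Hermite correlations of degree $O(\sqrt{\log(1/\alpha)})$ suffice for every $C>2$, with arbitrary thresholds and unknown OPT. This degree is optimal, so no one-round learner matches the polynomial semi-agnostic bound of Racca et al.

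**Proper learning is harder.** In Racca et al., proper and improper agnostic learning have exponents of the same order. In one round with $C=2.1$, they have exponents $\Theta(\alpha^{-2})$ and $\Theta(\sqrt{\log(1/\alpha)})$.

**Remark 1.** The threshold is caused by the lack of interaction. Adaptive algorithms reach every constant $C>1$ with polynomial resources (Daniely, 2015; Diakonikolas et al., 2021a), also in the SQ model (arXiv:2612.46328, Theorem 5.3), and hence under interactive local DP (Kasiviswanathan et al., 2011). Our lower bounds do not apply to general central-model algorithms.

**Remark 2.** Our upper bounds concern sample complexity. The release is efficient, but we do not claim that the post-processing runs in polynomial time.

**Notation.** We write $Z$ for a standard Gaussian variable and $\varphi$ for its density. For functions, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\perp$ refer to the Gaussian measure. We identify a distribution with $r(x)=\mathbb E[Y\mid X=x]$ and put $\mathrm{err}_r(h)=\frac12(1-\langle h,r\rangle)$ for $h:\mathbb R^d\to[-1,1]$. For Boolean $h$ this equals $\frac12\|h-r\|_1$. The space of polynomials of degree at most $k$ is $\mathcal P_k$, and $D_k=\binom{d+k}{k}$. The letters $K$ and $c$ denote large and small universal constants, and $c_C>0$ depends only on $C$.

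## 2 Lower Bounds for One-Round Learning

Take two nearby halfspaces that disagree on mass $W$. Add noise of mass $W/2$ to each, in thin strips just outside their disagreement region, so that the noise cancels the disagreement on every line across the boundary. Low-degree polynomials can barely tell the two labelings apart. Yet the labelings differ on mass $2W$, so every classifier has error at least $W\ge2\,\mathrm{OPT}$ on one of them. We make the cancellation exact and then hide the construction in a random subspace.

**Theorem 2.1 (One-round lower bounds).** *Let $C\ge1$, $\alpha\in(0,1/2)$, $d\ge3$, and let $k\ge1$ be an integer. Every one-round $(\varepsilon,\delta)$-private $(C,\alpha)$-learner needs*
$$n\ \ge\ \frac1{120}\min\left\{\frac1\delta,\ \frac1{\sinh\varepsilon}\Big(\frac d{9k}\Big)^{k/4}\right\}$$
*samples in each of the following cases:*

- *(a) $C<2$ and $k\le c(2-C)^3\alpha^{-2}$;*
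- *(b) $C=2$ and $k\le c\,\alpha^{-1/2}$;*
- *(c) $k\le c\,C^{-1}\sqrt{\log(1/\alpha)}$;*
- *(d) the learner is proper, $C<1+2/\sqrt3$, and $k\le c_C\,\alpha^{-2}$.*

### 2.1 The Construction

Call $r_1,\dots,r_J:\mathbb R^3\to[-1,1]$ *$k$-confusable* if $r_i-r_1\perp\mathcal P_k$ for all $i$. We use $J\in\{2,3\}$, and we also view the $r_i$ as functions of the first three coordinates of $\mathbb R^d$. Let $\omega=B\sqrt k$ be as in Fact B.1(iii).

Write points of $\mathbb R^3$ as $(z,u)\in\mathbb R\times\mathbb R^2$. Let $a_i,g_i,b$ be measurable functions of $u$ with
$$|a_i|,\,|g_i|\ \le\ b\ \le\ \frac1{20\omega},\qquad g_i-g_1\perp\mathcal P_k .\tag{1}$$
For each $u$, define the interval
$$I_i=\begin{cases}(b,\ b+g_i-a_i]&\text{if }g_i\ge a_i,\\ [-b-(a_i-g_i),\ -b)&\text{otherwise.}\end{cases}$$
Let $s_i(z,u)$ be $\mathrm{sgn}(z-a_i)$ with its sign flipped for $z\in I_i$. Then $s_i=\mathrm{sgn}\,z$ for $|z|>3b$, and
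$$\int(s_i-\mathrm{sgn}\,z)\,dz=-2g_i .\tag{2}$$

**Lemma 2.2.** *Under (1), there are $k$-confusable $r_1,\dots,r_J$ with $\|r_i-s_i\|_1\le K\omega\,\mathbb E[b^2]$. If $J=2$, $a_2=-a_1$ and $g_2=-g_1$, the bound improves to $K\omega^2\,\mathbb E[b^3]$.*

*Proof.* Fix $u$. For a univariate $P\in\mathcal P_k$, put $Q=P\varphi$. By (2),
$$\Lambda_i(P):=\int(s_i-s_1)Q\,dz+2(g_i-g_1)Q(0)=\int_{-3b}^{3b}(s_i-s_1)\big(Q(z)-Q(0)\big)\,dz .$$
Since $\|Q'\|_\infty\le\omega\|Q\|_\infty$, we have $|\Lambda_i(P)|\le\lambda\|Q\|_\infty$ with $\lambda=18\omega b^2$. In the symmetric case $s_2-s_1$ is even in $z$, so the linear term of $Q$ also drops out. Then $\|Q''\|_\infty\le\omega^2\|Q\|_\infty$ allows $\lambda=18\omega^2b^3$.

Put $\chi_1=0$. For $i>1$, Lemma B.2(a) gives $\chi_i(\cdot,u)$ with
$$\int\chi_iQ\,dz=-\Lambda_i(P),\qquad\int|\chi_i|\,dz\le2\lambda,\qquad|\chi_i|\le8\omega\lambda\le\tfrac12 .$$
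It vanishes for $|z|<1/(4\omega)$, and in particular on $[-3b,3b]$. Define
$$r_i=s_i+\chi_i-\Big(\sum_l|\chi_l|\Big)\mathrm{sgn}\,z .$$
Wherever some $\chi_l$ is nonzero, $s_i=\mathrm{sgn}\,z$ and $\sum_l|\chi_l|\le1$. Hence $|r_i|\le1$ everywhere. Also $\int|r_i-s_i|\,dz\le6\lambda$, which gives the norm bounds.

The last term of $r_i$ does not depend on $i$. So, for a polynomial $P(z,u)$ of degree at most $k$,
$$\int(r_i-r_1)P(z,u)\varphi(z)\,dz=-2\varphi(0)\,(g_i-g_1)(u)\,P(0,u).$$
By (1), the right-hand side has mean zero over $u$. ∎

Every classifier $h$ satisfies $|\mathrm{err}_{r_i}(h)-\Pr[h\ne s_i]|\le\frac12\|r_i-s_i\|_1$. We use this below, together with $\varphi(0)(1-5b^2)\le\varphi\le\varphi(0)$ on $[-3b,3b]$.

### 2.2 Improper learners

**Lemma 2.3.** *Let $g:\mathbb R\to\mathbb R$ satisfy $g\perp\mathcal P_k$. Put $\Gamma=\max\{1,\|g\|_\infty\}$, and let $0<\theta\le1/(20\omega\Gamma)$. There are $k$-confusable $r_1,r_2$ such that every classifier $h$ on $\mathbb R^d$ satisfies, for some $i$,*
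$$\mathrm{err}_{r_i}(h)-C\cdot\mathrm{OPT}(r_i)\ \ge\ \varphi(0)\,\theta\Big(\mathbb E|Z|-(C-1)\,\mathbb E|Z-g(Z)|-KCk\theta^2\Gamma^3\Big).\tag{3}$$

*Proof.* Let $\bar u$ be $u_1$ clipped to $[-M,M]$, where $M=1/(20\omega\theta)$. Then $\mathbb E|u_1-\bar u|\le\mathbb E|Z|^3/M^2=O(k\theta^2)$. Apply the symmetric case of Lemma 2.2 with
$$a_1=\theta\bar u,\qquad g_1=\theta g(u_1),\qquad b=\max\{|a_1|,|g_1|\}.$$
Here $\omega^2\,\mathbb E[b^3]=O(k\theta^3\Gamma^3)$.

For each $u$, the halfspace $\mathrm{sgn}(z-\theta u_1)$ differs from $s_1$ only on $I_1$ and between $\theta u_1$ and $a_1$. The halfspace $\mathrm{sgn}(z+\theta u_1)$ is related to $s_2$ in the same way. Thus
$$\mathrm{OPT}(r_i)\le\varphi(0)\theta\,\mathbb E|Z-g(Z)|+O(k\theta^3\Gamma^3).$$
The functions $s_1$ and $s_2$ differ on the disjoint intervals $(-|a_1|,|a_1|)$, $I_1$ and $I_2$, whose total length is $2|a_1|+2|a_1-g_1|$. Since $\Pr[h\ne s_1]+\Pr[h\ne s_2]\ge\Pr[s_1\ne s_2]$,
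$$\max_i\mathrm{err}_{r_i}(h)\ge\varphi(0)\theta\big(\mathbb E|Z|+\mathbb E|Z-g(Z)|\big)-O(k\theta^3\Gamma^3).$$
The two bounds give (3). ∎

**Proposition 2.4.** *In cases (a)–(c) of Theorem 2.1, one can choose $g$ and $\theta$ so that the right-hand side of (3) exceeds $\alpha$.*

*Proof.* (a) Take $g=0$ and $\theta=c_1\sqrt{(2-C)/k}$ for a small constant $c_1$. The right-hand side is $\Omega((2-C)^{3/2}k^{-1/2})$.

(b) Let $\tau=1/(4\omega)$ and $\Lambda(P)=\int_{-\tau}^{\tau}zP(z)\varphi(z)\,dz$. Subtracting the value of $P\varphi$ at zero shows that $|\Lambda(P)|\le\frac23\tau^3\omega\|P\varphi\|_\infty=\frac16\tau^2\|P\varphi\|_\infty$. Let $\chi$ represent $\Lambda$ as in Lemma B.2(a), and put $g(z)=z\mathbf 1\{|z|\le\tau\}-\chi(z)$. Then $g\perp\mathcal P_k$, $\|g\|_\infty\le1$, and
$$\mathbb E|Z|-\mathbb E|Z-g(Z)|\ \ge\ \varphi(\tau)\tau^2-\tfrac13\varphi(0)\tau^2=\Omega(1/k).$$
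With $\theta=c_1/k$, the right-hand side of (3) is $\Omega(k^{-2})$.

(c) Let $R=K_1Ck$ for a large constant $K_1$, and let $\Lambda(P)=\mathbb E[Z\mathbf 1\{|Z|\le R/2\}P(Z)]$. Subtracting $P(0)$ and applying Bernstein's inequality gives $|\Lambda(P)|\le(2k/R)\max_{[-R,R]}|P|$. Let $\chi$ represent $\Lambda$ as in Lemma B.2(b), and put $g(z)=z\mathbf 1\{|z|\le R/2\}-\chi(z)/\varphi(z)$. Then $g\perp\mathcal P_k$, $\|g\|_\infty\le e^{R^2}$, and
$$\mathbb E|Z-g(Z)|\le\frac{4k}R+\frac2R\le\frac6{K_1C}.$$
Take $\theta=e^{-2R^2}$. For large $K_1$, this value is admissible and the right-hand side of (3) is at least $\theta/10$. This exceeds $\alpha$ when $c$ is small. ∎

### 2.3 Proper learners

For three halfspaces, the best compromise is their majority vote, which need not be a halfspace. A proper learner pays for this.

**Proposition 2.5.** *In case (d) of Theorem 2.1, there are $k$-confusable $r_1,r_2,r_3$ such that every halfspace $h$ on $\mathbb R^d$ has $\mathrm{err}_{r_i}(h)>C\cdot\mathrm{OPT}(r_i)+\alpha$ for some $i$.*

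*Proof.* Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$. Put $\xi_i=\langle v_i,u\rangle$, and let $\xi_{\rm med}$ be their median. We have $\sum_i|\xi_i-\xi_{\rm med}|=\frac12\sum_{i<l}|\xi_i-\xi_l|$ and $\|v_i-v_l\|=\sqrt3$. By symmetry,
$$\mathbb E|\xi_i-\xi_{\rm med}|=\tfrac{\sqrt3}2\,\mathbb E|Z| .$$

Let $M$ be large. Below, $o(1)$ tends to zero as $M\to\infty$, uniformly in $k$, $d$ and $h$. Set $\theta=1/(M^3\omega)$ and $b=M\theta$. Let $a_i$ be $\theta\xi_i$ clipped to $[-b,b]$, and let every $g_i$ be the median of $a_1,a_2,a_3$. Lemma 2.2 gives confusable $r_i$ with $\|r_i-s_i\|_1=O(\theta/M)$. Comparing with $\mathrm{sgn}(z-\theta\xi_i)$ and using $\varphi(0)\mathbb E|Z|=1/\pi$, we get
$$\mathrm{OPT}(r_i)\le\Big(\frac{\sqrt3}2+o(1)\Big)\frac\theta\pi .\tag{4}$$
We claim that every halfspace $h$ satisfies
$$\max_i\mathrm{err}_{r_i}(h)\ge\Big(1+\frac{\sqrt3}2-o(1)\Big)\frac\theta\pi .\tag{5}$$

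This is immediate if $\mathrm{err}_{r_1}(h)>\theta$. Otherwise $\Pr[h\ne\mathrm{sgn}\,z]=O(\theta)$. The threshold of $h$ is then $O(\theta)$, and its unit normal makes angle $O(\theta)$ with the $z$-axis. So $h=\mathrm{sgn}(z-\theta\ell)$, where $\ell$ is an affine function of the other $d-1$ coordinates with $\|\ell\|_2=O(1)$.

When $|\ell|\le M$, the classifier $h$ differs from $s_i$ both on $I_i$ and between $\theta\ell$ and $a_i$, and these intervals are disjoint. All the variables involved have bounded second moments, so removing the restriction $|\ell|\le M$ and the clipping costs $o(1)\theta$. Therefore
$$\mathrm{err}_{r_i}(h)\ge\varphi(0)\theta\big(\mathbb E|\ell-\xi_i|+\mathbb E|\xi_i-\xi_{\rm med}|-o(1)\big).$$
Let $v$ be the coefficient vector of $u$ in $\ell$. Jensen's inequality and the symmetry of $u$ give $\mathbb E|\ell-\xi_i|\ge\|v-v_i\|\,\mathbb E|Z|$. Since $\frac13\sum_i\|v-v_i\|^2=1+\|v\|^2$, some $i$ has $\|v-v_i\|\ge1$. This proves (5).

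The ratio of the bounds in (5) and (4) tends to $1+2/\sqrt3$. For $M$ large in terms of $C$, the excess over $C\cdot\mathrm{OPT}(r_i)$ is $\Omega_C(\theta)=\Omega_C(k^{-1/2})$. ∎

### 2.4 Putting It All Together

*Proof of Theorem 2.1.* Take $r_1,\dots,r_J$ from Proposition 2.4 or 2.5. Let $U$ be a uniformly random $d\times3$ matrix with orthonormal columns. Let $\mathcal T_i^U$ be the law of the learner's output under $r_i(U^\top x)$.

Switch the examples from $r_1$ to $r_i$ one at a time. The release depends on the example being switched only through a DP randomizer that does not depend on $U$. For local reports this holds by definition. For a noisy sum the randomizer is $\phi_l(x,y)+N$. It is $(\varepsilon,\delta)$-DP because fixing the other examples only shifts the release. Lemma B.3 therefore gives
$$\mathbb E_U\sum_{i=2}^J\mathrm{TV}(\mathcal T_i^U,\mathcal T_1^U)\le2n\Big(2\delta+3\sinh\varepsilon\,(9k/d)^{k/4}\Big).$$
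If $n$ is below the claimed bound, some $U$ makes the sum smaller than $1/12$.

Every admissible output fails on at least one of the $J\le3$ rotated distributions. So for some $i$, an output drawn from $\mathcal T_1^U$ fails on the $i$-th distribution with probability at least $1/3$. An output drawn from $\mathcal T_i^U$ then fails with probability greater than $1/4$, a contradiction. ∎

## 3 One-Round Learning with Factor $2+\gamma$

We now show that the construction above is essentially the worst case. The learner releases the low-degree Hermite correlations. For each halfspace, these give a lower bound on its distance from the labels. The learner then finds one classifier whose distance from every halfspace is at most roughly that lower bound.

**Theorem 3.1 (One-round upper bounds).** *Let $\alpha\in(0,1/2)$ and $\varepsilon,\gamma\in(0,1]$. There is a one-round $(\varepsilon,0)$-private $(C,\alpha)$-learner using $O(D_k^2/(\varepsilon\alpha^2))$ samples with a noisy sum, or $O(D_k^4/(\varepsilon^2\alpha^4))$ samples with local reports, in each of the following cases:*

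- *(a) $C=1$, the learner is proper, and $k=O(\alpha^{-2})$;*
- *(b) $C=2+\gamma$, or $C=3+2\gamma$ and the learner is proper, with $k=O\big(\gamma^{-28}+\gamma^{-14}\sqrt{\log(1/\alpha)}\big)$;*
- *(c) $C=2$ and $k=O(\alpha^{-28/15})$.*

We have not optimized the powers of $\gamma$. It suffices to achieve additive error $O(\alpha)$ and then rescale $\alpha$.

### 3.1 The Algorithm

Let $\psi_k(x)\in\mathbb R^{D_k}$ list the orthonormal Hermite polynomials of degree at most $k$, and put $m(r)=\mathbb E[r(X)\psi_k(X)]$. Fix a finite set $\mathcal F$ of halfspaces with unit normals such that every halfspace disagrees with some member with probability at most $\alpha$. Let $\mathcal H$ be the set of functions $\mathbb R^d\to[-1,1]$ that are constant on each cell cut out by $\mathcal F$. The constant $K_0$ comes from Lemma 3.2.

**Algorithm 1** (One-round semi-agnostic learner)

1. Let $j$ be the least even integer with $j\ge64/\gamma^2$. Set
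$$\kappa=\frac{\gamma}{4j^2},\qquad A=\frac{K_0j^2}{\kappa^2},\qquad R=8A+2\sqrt{\log(j^2/\alpha)},\qquad k=\lfloor AR\rfloor .$$
2. Release a private estimate $\widehat m$ of $m(r)$ by Lemma B.4. Call $r':\mathbb R^d\to[-1,1]$ *consistent* if $\|m(r')-\widehat m\|\le\alpha$.
3. For $f\in\mathcal F$, let $\rho(f)=\inf\{\|f-r'\|_1: r'\text{ consistent}\}$.
4. Find $h\in\mathcal H$ minimizing $\max_{f\in\mathcal F}\big(\|h-f\|_1-(1+\gamma)\rho(f)\big)$.
5. Partition $\mathbb R^d$ into finitely many parts of Gaussian measure at most $\alpha^2/20$. Return $\mathrm{sgn}(h-\xi)$, where $\xi$ is an independent uniform threshold in $[-1,1]$ on each part.

Only Step 2 uses the data, so the algorithm is one-round private. With probability at least $0.9$ the true $r$ is consistent. We assume this event from now on.

### 3.2 Analysis

We first compare two halfspaces using a low-degree polynomial. The error of the comparison must be small *relative* to their disagreement, however small that is.

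**Lemma 3.2.** *Let $f,f'$ be halfspaces with unit normals, $\kappa\in(0,1)$ and $R\ge1$. There are a unit vector $e$ and a univariate polynomial $P$ of degree at most $K_0R/\kappa^2$ such that $|P|\le1$ on $[-R,R]$ and*
$$\mathbb E\Big[\mathbf 1\{f\ne f',\ |\langle e,X\rangle|\le R\}\ \frac{1-f(X)P(\langle e,X\rangle)}2\Big]\le\kappa\Pr[f\ne f'].$$

*Proof.* Write $f=\mathrm{sgn}\,\ell$ and $f'=\mathrm{sgn}\,\ell'$, with normals $w$ and $w'$. If $w=w'$, take $P$ to be the constant $\mathrm{sgn}(\ell-\ell')$. Otherwise $\ell-\ell'=\|w-w'\|\,v$, where $v=\langle e,x\rangle-t$ for a unit vector $e$ and a number $t$.

Up to a null set, $f\ne f'$ exactly when $|\ell+\ell'|<|\ell-\ell'|$, and then $f=\mathrm{sgn}\,v$. Since $w+w'\perp w-w'$, the variable $\ell+\ell'$ is independent of $v$. So $\Pr[f\ne f'\mid v]$ is a nondecreasing function of $|v|$. It is therefore negatively correlated with the event $|v|\le\kappa/2$, and
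$$\Pr[f\ne f',\ |v|\le\kappa/2]\le\Pr[f\ne f']\,\Pr[|v|\le\kappa/2]\le\tfrac\kappa2\Pr[f\ne f'].$$

Consider the ramp obtained by clipping $2(s-t)/\kappa$ to $[-1,1]$, as a function of $s\in[-R,R]$. By Jackson's theorem, a polynomial of degree $O(R/\kappa^2)$ approximates it within $\kappa/2$. Divide this polynomial by $1+\kappa/2$ to get $P$, which is within $\kappa$ of the ramp. On the event in the lemma, $(1-fP)/2\le\kappa/2+\mathbf 1\{|v|\le\kappa/2\}$. ∎

Pairwise comparisons give the factor $3$. To reach $2$, we combine them into a tournament among $j$ halfspaces.

**Lemma 3.3.** *Let $f_1,\dots,f_j\in\mathcal F$ and $V=j-|\sum_if_i|$. Then*
$$(1-\gamma/4)\,\mathbb E\,V\le\sum_i\rho(f_i)+4j\alpha .$$

*Proof.* For $i<l$, let $p_{il}(x)=P_{il}(\langle e_{il},x\rangle)$ be given by Lemma 3.2 for $(f_i,f_l)$. View $\sigma\in\{\pm1\}^{\binom j2}$ as a tournament in which $\sigma_{il}=1$ means that $i$ beats $l$. Put $W_i(\sigma)=1$ if $i$ is among the $j/2$ players with the most wins, breaking ties by index, and $W_i(\sigma)=-1$ otherwise. Extend $W_i$ multilinearly and set
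$$T_i(x)=W_i\big((p_{i'l}(x))_{i'<l}\big).$$
Then $T_i\in\mathcal P_k$ and $\sum_iT_i\equiv0$. Let $S=\max_{i<l}|\langle e_{il},x\rangle|$ and $G=\{S\le R\}$.

*Outside $G$.* The multilinear extension satisfies $|W_i(p)|\le\prod\max\{1,|p_{i'l}|\}$. So $|T_i|\le1$ on $G$. Outside $G$, Chebyshev's growth bound gives $|T_i|\le(2S/R)^k\le e^{AS}$. There $S>R\ge8A$, so $2AS\le S^2/4$ and
$$\mathbb E\big[\max\{1,T_i^2\}\mathbf 1_{G^c}\big]\le\binom j2\,\mathbb E\big[e^{Z^2/4}\mathbf 1\{|Z|>R\}\big]\le j^2e^{-R^2/4}\le\alpha.\tag{6}$$
In particular, $\|T_i\|_2\le2$.

*Inside $G$.* Fix $x\in G$. Then $T_i(x)=\mathbb E\,W_i(\sigma)$, where the $\sigma_{il}$ are independent with means $p_{il}(x)$. Suppose $n_+$ players have $f_i(x)=1$ and $n_-$ have $f_i(x)=-1$, so that $V=2\min\{n_+,n_-\}$.

Call a game an *upset* if a negative player beats a positive one. Without upsets, each positive player has at least $n_-$ wins and each negative player has fewer, which gives $\sum_if_iW_i=V$. In every case $\sum_if_iW_i\ge V-2j$. A union bound over upsets yields
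$$\sum_if_iT_i\ge V-2j\sum_{i<l}\mathbf 1\{f_i\ne f_l\}\frac{1-f_ip_{il}}2\qquad\text{on }G.$$
Integrate using Lemma 3.2, (6), and $\sum_{i<l}\mathbf 1\{f_i\ne f_l\}=n_+n_-\le jV/2$:
$$\mathbb E\Big[\mathbf 1_G\sum_if_iT_i\Big]\ge(1-j^2\kappa)\,\mathbb E\,V-j\alpha.\tag{7}$$

*Using consistency.* Let $r_1,\dots,r_j$ be consistent, and let $\widehat T_i$ be the Hermite coefficient vector of $T_i$. Since $\sum_i\widehat T_i=0$,
$$\sum_i\langle r_i,T_i\rangle=\sum_i\big\langle m(r_i)-\widehat m,\ \widehat T_i\big\rangle\le2j\alpha .$$
With (6) and $|T_i|\le1$ on $G$, this bounds the left-hand side of (7) by $\sum_i\|f_i-r_i\|_1+3j\alpha$. Take the infimum over the $r_i$ and recall that $j^2\kappa=\gamma/4$. ∎

Sampling lets us pass from $j$ halfspaces to all of $\mathcal F$.

**Lemma 3.4.** *The function $h$ in Step 4 satisfies $\|h-f\|_1\le(1+\gamma)\rho(f)+8\alpha$ for every $f\in\mathcal F$.*

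*Proof.* The set $\mathcal H$ is a finite-dimensional cube, and $\|h-f\|_1=1-\langle h,f\rangle$ is affine in $h$. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $\mathcal F$, an $h\in\mathcal H$ that satisfies the inequality on average over $f\sim\mu$.

Take the $\mu$-weighted majority vote. If $p(x)\le1/2$ is the weight of the minority at $x$, then $\mathbb E_\mu\|h-f\|_1=2\,\mathbb E\,p(X)$.

Draw $f_1,\dots,f_j$ independently from $\mu$. At a fixed $x$ we have $V/2=N-(2N-j)_+$, where $N\sim\mathrm{Bin}(j,p)$. We claim that $\mathbb E(2N-j)_+\le2p\sqrt j$.

- If $p\ge1/4$, it is at most $\mathbb E|N-jp|\le\sqrt j/2$.
- If $p<1/4$, apply $(y-a)_+\le y^2/(4a)$ with $y=2(N-jp)$ and $a=j(1-2p)\ge j/2$. This gives the bound $2p$.

Thus the expectation of $V/j$ at $x$ is at least $(1-2/\sqrt j)\,2p\ge(1-\gamma/4)\,2p$. Averaging Lemma 3.3 over the draw gives
$$(1-\gamma/4)^2\ \mathbb E_\mu\|h-f\|_1\le\mathbb E_\mu\rho(f)+4\alpha .$$
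Finally, $(1-\gamma/4)^{-2}\le1+\gamma\le2$. ∎

### 3.3 Putting It All Together

*Proof of Theorem 3.1.* The sample sizes and privacy follow from Lemma B.4. Let $f^\star$ minimize $\mathrm{err}_r$ over $\mathcal F$. Then $\mathrm{err}_r(f^\star)\le\mathrm{OPT}+\alpha$.

(a) For $\beta\in[\alpha,1)$ and $k\ge K\beta^{-2}$, Fact B.1(iv) gives each $f\in\mathcal F$ an approximator with Hermite coefficient vector $q_f$, where $\|q_f\|\le1$. The estimate $\frac12(1-\langle\widehat m,q_f\rangle)$ is within $\beta$ of $\mathrm{err}_r(f)$. Its minimizer therefore has error at most $\mathrm{err}_r(f^\star)+2\beta$. Take $\beta=\alpha$.

(b) Step 1 gives $A=O(\gamma^{-14})$, and hence the stated $k$. Since $r$ is consistent, $\rho(f^\star)\le2\,\mathrm{err}_r(f^\star)$. By Lemma 3.4,
$$\mathrm{err}_r(h)\le\mathrm{err}_r(f^\star)+\tfrac12\|h-f^\star\|_1\le(2+\gamma)\,\mathrm{OPT}+7\alpha .$$
The rounding in Step 5 preserves the error in expectation and has variance at most $\alpha^2/20$. So it adds at most $\alpha$ with probability at least $0.95$.

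For a proper learner, return a minimizer $f^\circ$ of $\rho$. Applying Lemma 3.4 to both $f^\circ$ and $f^\star$ gives $\|f^\circ-f^\star\|_1\le2(1+\gamma)\rho(f^\star)+16\alpha$. Hence $\mathrm{err}_r(f^\circ)\le(3+2\gamma)\,\mathrm{OPT}+13\alpha$.

(c) Take $\beta=\alpha^{14/15}$ and $\gamma=\alpha^{1/15}$. One release of degree $O(\alpha^{-28/15})$ supports both procedures above. If the smallest estimate in (a) is at least $3\beta$, then $\mathrm{err}_r(f^\star)\ge2\beta$, and its minimizer has error at most $2\,\mathrm{err}_r(f^\star)$. Otherwise $\mathrm{OPT}\le4\beta$, so $\gamma\,\mathrm{OPT}\le4\alpha$, and Algorithm 1 has error at most $2\,\mathrm{OPT}+12\alpha$. ∎

## 4 Conclusion and Open Problems

The agnostic guarantee of Racca et al. can be obtained from one private release, but their polynomial semi-agnostic guarantee cannot. In one round, relaxing the factor changes the order of the exponent only once the factor reaches $2$.

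Three questions remain open. We have not determined the exponent at $C=2$, which lies between $\alpha^{-1/2}$ and $\alpha^{-28/15}$. We locate the proper threshold only within $[1+2/\sqrt3,\,3]$. Finally, we do not know whether the post-processing in Algorithm 1 can run in time polynomial in the size of the release.

## A Other Related Work

**Learning without interaction.** Kasiviswanathan et al. (2011) separated interactive from non-interactive local DP using masked parities. Daniely and Feldman (2019) and Dagan and Feldman (2020) proved separations for halfspaces in which the marginal is unknown. Here the marginal is a known Gaussian, and all the difficulty comes from the labels. The closest earlier one-round guarantees that we know are the two extremes. Degree $O(\alpha^{-2})$ gives error $\mathrm{OPT}+\alpha$, which is the content of Theorem 3.1(a). Degree one gives error $O(\mathrm{OPT}\sqrt{\log(1/\mathrm{OPT})})+\alpha$ (Kalai et al., 2008; Diakonikolas et al., 2018).

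**Moment matching.** Hiding a moment-matched distribution in a random subspace is the method of Diakonikolas et al. (2017), and Lemma B.3 adapts it. The function $g$ in Proposition 2.4(c) is in the spirit of their construction for robust mean estimation. The $d^{\Omega(1/\alpha^2)}$ bound of Diakonikolas et al. (2021b) has OPT close to $1/2$, so it says nothing about a constant $C>1$.

**The factors two and three.** In hypothesis selection, the minimum-distance estimator achieves factor $3$ (Yatracos, 1985). Bousquet et al. (2019) showed that $3$ is optimal for proper learners and that improper learners achieve $2$. Step 4 of Algorithm 1 and the minimax argument follow their approach, and our proper rule is a minimum-distance estimator. The new ingredient is the construction of low-degree tests with relative error in Lemmas 3.2–3.4.

## B Auxiliary Results

### B.1 Polynomial Approximation

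**Fact B.1.** Let $k\ge1$, and write $\|P\|_R=\max_{[-R,R]}|P|$.

- (i) (Markov, Bernstein, Chebyshev.) A univariate $P\in\mathcal P_k$ satisfies $\|P'\|_R\le k^2\|P\|_R/R$. It satisfies $|P'(z)|\le k\|P\|_R/\sqrt{R^2-z^2}$ for $|z|<R$, and $|P(z)|\le(2|z|/R)^k\|P\|_R$ for $|z|\ge R$.
- (ii) (Jackson.) An $L$-Lipschitz function on $[-R,R]$ is uniformly within $KLR/k$ of some $P\in\mathcal P_k$.
- (iii) (Freud, 1977; see Lubinsky, 2007.) There is a universal $B\ge1$ such that every univariate $P\in\mathcal P_{k+1}$ satisfies $\|(P\varphi)'\|_\infty\le\omega\|P\varphi\|_\infty$, where $\omega=B\sqrt k$. Applying this twice gives $\|(P\varphi)''\|_\infty\le\omega^2\|P\varphi\|_\infty$ for $P\in\mathcal P_k$.
- (iv) (Racca et al., 2026, Lemma B.10, building on Diakonikolas et al., 2010, and Pesenti et al., 2026.) For every halfspace $f$ and $\beta\in(0,1)$, there is a polynomial $q$ of degree at most $K\beta^{-2}$ with $\|q\|_2\le1$ and $\|f-q\|_1\le\beta$.

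**Lemma B.2.** *Let $\Lambda$ be a linear functional on the univariate polynomials of degree at most $k$.*

- *(a) If $|\Lambda(P)|\le\lambda\|P\varphi\|_\infty$ for all $P$, then $\Lambda(P)=\int\chi P\varphi\,dz$ for a function $\chi$ that vanishes for $|z|<1/(4\omega)$ and has $\int|\chi|\,dz\le2\lambda$ and $\|\chi\|_\infty\le8\omega\lambda$.*
- *(b) If $|\Lambda(P)|\le\lambda\|P\|_R$ for all $P$, then $\Lambda(P)=\int\chi P\,dz$ for a function $\chi$ supported on $[-R,R]$ with $\int|\chi|\,dz\le2\lambda$ and $\|\chi\|_\infty\le4\lambda k^2/R$.*

*Moreover, $\chi$ can be chosen to depend measurably on $(\Lambda,\lambda)$.*

*Proof.* (a) The functions $Q=P\varphi$ form a finite-dimensional space and vanish at infinity. So they all attain their supremum norm in one bounded interval. Take enough of the intervals $[\frac l{4\omega},\frac{l+1}{4\omega}]$, with $l\in\mathbb Z\setminus\{-1,0\}$, to extend beyond it on both sides.

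A maximizer of $|Q|$ is within $1/(2\omega)$ of every point of one of these intervals. By Fact B.1(iii), the average of $Q$ over that interval has magnitude at least $\|Q\|_\infty/2$. Hence $|\Lambda(P)|\le2\lambda\max_I|\mathrm{avg}_IQ|$. The Hahn–Banach theorem gives $\Lambda(P)=\sum_I\lambda_I\,\mathrm{avg}_IQ$ with $\sum_I|\lambda_I|\le2\lambda$. Put $\chi=\sum_I\lambda_I\mathbf 1_I/|I|$. Choosing the admissible vector $(\lambda_I)$ of least Euclidean norm makes the choice measurable.

(b) Repeat the argument with $Q=P$, Markov's inequality, and a partition of $[-R,R]$ into intervals of length $R/(2k^2)$. ∎

### B.2 Differential Privacy Tools

**Lemma B.3.** *Let $r_1,r_2$ be $k$-confusable, and let $U$ be a uniformly random $d\times3$ matrix with orthonormal columns. Let $Q$ be an $(\varepsilon,\delta)$-DP randomizer of one example, and let $Q_i^U$ be the law of its output under $r_i(U^\top x)$. Then*
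$$\mathbb E_U\,\mathrm{TV}(Q_1^U,Q_2^U)\le2\delta+3\sinh\varepsilon\,(9k/d)^{k/4}.$$

*Proof.* Put $\Delta=r_1-r_2$ and $\Delta_U(x)=\Delta(U^\top x)$. Let $A_q$ be the degree-$q$ Hermite coefficient tensor of $\Delta$. It vanishes for $q\le k$, and $\sum_q\|A_q\|^2\le4$. For an independent copy $U'$ of $U$,
$$|\langle\Delta_U,\Delta_{U'}\rangle|=\Big|\sum_{q>k}\big\langle A_q,(U^\top U')^{\otimes q}A_q\big\rangle\Big|\le4\,\|U^\top U'\|_{\rm op}^k .$$
Each of the nine entries of $U^\top U'$ is distributed as a coordinate of a random unit vector. Its $k$-th absolute moment is at most $\sqrt{(2k-1)!!/d^k}\le(k/d)^{k/2}$. The operator norm is at most three times the largest absolute entry, so $\mathbb E|\langle\Delta_U,\Delta_{U'}\rangle|\le36\,(9k/d)^{k/2}$.

For a function $F$, put $\varsigma_U=\mathrm{sgn}\langle F,\Delta_U\rangle$. By Cauchy–Schwarz,
$$\mathbb E_U|\langle F,\Delta_U\rangle|=\big\langle F,\ \mathbb E_U[\varsigma_U\Delta_U]\big\rangle\le6\,\|F\|_2\,(9k/d)^{k/4}.\tag{8}$$

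Now let $\nu$ be the output law of $Q$ on one fixed example. Let $q_{x,y}$ be the density of the absolutely continuous part of $Q(x,y)$ with respect to $\nu$, clipped to $[e^{-\varepsilon},e^{\varepsilon}]$. By privacy, the signed measure $Q(x,y)-q_{x,y}\nu$ has total mass at most $2\delta$ in absolute value. For an output $o$, put $F_o(x)=\frac12(q_{x,1}(o)-q_{x,-1}(o))$, so that $|F_o|\le\sinh\varepsilon$. The two distributions have the same marginal, and therefore
$$\mathrm{TV}(Q_1^U,Q_2^U)\le2\delta+\frac12\int|\langle F_o,\Delta_U\rangle|\,d\nu(o).$$
Take the expectation over $U$ and apply (8). ∎

**Lemma B.4.** *For $\varepsilon\le1$, an $(\varepsilon,0)$-DP release gives $\widehat m$ with $\|\widehat m-m(r)\|\le\alpha$ with probability at least $0.9$. It uses $O(D_k^2/(\varepsilon\alpha^2))$ samples as a noisy sum, or $O(D_k^4/(\varepsilon^2\alpha^4))$ samples as local reports.*

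*Proof.* As in Racca et al., clip the vector $y\psi_k(x)$, here to Euclidean norm $T=2D_k/\alpha$. Since $\mathbb E\|\psi_k(X)\|^2=D_k$, clipping changes its mean by at most $D_k/T=\alpha/2$.

The clipped vector has $\ell_1$-sensitivity at most $2T\sqrt{D_k}$. Add Laplace noise of scale $2T\sqrt{D_k}/\varepsilon$ to each coordinate, either once to the sum or to every report, and divide the total by $n$. The total variance is at most
$$\frac{D_k}{n}+\frac{8T^2D_k^2}{\varepsilon^2n^2}\quad\text{for the noisy sum,}\qquad\frac{D_k}{n}+\frac{8T^2D_k^2}{\varepsilon^2n}\quad\text{for local reports.}$$
The stated sample sizes make it at most $\alpha^2/40$. Chebyshev's inequality completes the proof. ∎
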